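# Context Marginalization Achieves Optimal Rollout Efficiency near Ties in Self-Rewarding RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-rewarding reinforcement learning (RL) trains a language model on rewards computed from its own rollouts. Group-Marginalized Advantage Estimation (GMAE) averages these rewards over group contexts and empirically beats a single majority vote at equal rollout cost. We determine how much such averaging can gain in a one-prompt softmax model, with on-policy gradient steps and advantages that depend only on which sampled answers agree.

Near a tie among $k$ answers, under regular small-step schedules that move the policy a fixed distance from the tie, **a training run selects its leading answer like one plurality vote over $n$ samples**. With $T$ steps of $N$ rollouts, the largest achievable $n$ is asymptotically $\mathrm{Eff}\cdot NT$, where $\mathrm{Eff}$ is an explicit constant of the rule. For large pools, majority-vote rewards have efficiency $2/\pi$ with two answers and about $2\log k/k$ with many. GMAE with half-pool groups has $3/\pi$ and $k^{-2/3+o(1)}$. A parameter-free marginalized rule is the most efficient one for all $N\ge3$ and $k\ge2$, and its efficiency tends to one as $N$ grows.

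We also prove a separation without the small-step assumption. If the modal answer is twice as likely as each of $k-1$ rivals and $N=k/4$, every rule with one pseudo-label per pool needs $k^{1-o(1)}$ steps to concentrate on it, under any learning rates. A marginalized rule needs $\operatorname{polylog}k$.

## 1 Introduction

Self-rewarding RL replaces ground-truth labels with agreement among a model's own responses. Its standard form, TTRL, rewards responses that match the majority answer (Zuo et al., 2025). Such training sharpens the policy toward the answer it already finds most probable (He et al., 2026). When that answer is correct, the main risk in training on the prompt is that sampling noise entrenches a rival first.

Wang et al. (2026) trace this noise to the *group context*, the other responses sampled alongside the one being scored. Their method, GMAE, averages each reward over many contexts drawn from a shared pool. It outperforms a vote over the whole pool, although that vote sees the same rollouts. Their analysis bounds the error of the reward estimate and does not follow the training run. *It leaves open why marginalization helps, whether a better pseudo-label could replace it, and how far it is from the best possible rule.*

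We answer these questions for one prompt and for rules based on answer agreement.

- **Changing the pseudo-label is not enough.** With pools of at most $k/4$ rollouts, any rule that rewards one answer per pool can need $k^{1-o(1)}$ steps, whatever its learning rates (Theorem 1).
- **A run is a vote.** Near a tie and under regular schedules, a run is equivalent to a vote over an explicit number of samples. An increasing learning rate maximizes this number (Theorem 2).
- **There is one best rule.** We find the most efficient rule for every pool size and number of tied answers, and it is a marginalized rule (Theorem 3). With large pools, one sample from the trained policy is nearly as reliable as a vote over *all* rollouts of the run.
- **GMAE recovers part of the loss.** We compute its large-pool efficiency exactly (Theorem 4).
- **The gain persists away from ties.** A marginalized rule concentrates on the mode from any initial policy with a unique mode. At constant margin, its worst-case step count is optimal up to logarithms among rules that never favor an answer seen once (Theorem 5).

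The two-answer constants also hold for smooth policies with shared parameters (Theorem 6). All results concern recovering the initial modal answer, which may itself be wrong. We report no experiments.

## 2 Preliminaries: Self-Rewarding RL on One Prompt

**Training Loop.** A prompt has $k$ possible answers, and the policy is $p=\operatorname{softmax}(\theta)$. Each step samples a pool of $N$ independent responses with answers $a_1,\dots,a_N$. Let $\mathbf N=(N_1,\dots,N_k)$ be the answer counts and $K$ the number of distinct answers in the pool. The responses receive advantages $A_i$ with $\sum_iA_i=0$, and

$$
\theta_{t+1}=\theta_t+\eta_t g_t,\qquad g=\frac1N\sum_{i}A_i\nabla_\theta\log p(a_i)=\frac1N\sum_iA_i\,e_{a_i},\qquad \eta_t\ge0. \tag{1}
$$

This is the answer-level GRPO gradient (Shao et al., 2024), with one on-policy update per pool and no KL term.

**Advantage Rules.** A *rule* is a bounded, possibly randomized map from $(a_1,\dots,a_N)$ to centered advantages, whose law is unchanged when answers are renamed. Responses used only for scoring have $A_i=0$. We call a rule

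- *single-context* if all responses with positive advantage share one answer, the pseudo-label $\xi$;
- *collision-based* if $A_i\le0$ whenever $N_{a_i}=1$.

Rules that consult a judge or a rephrased prompt use extra information and fall outside this framework.

**TTRL and GMAE.** Both update $G\le N$ main responses and break voting ties uniformly. TTRL votes over the whole pool and standardizes the resulting binary rewards within the main group.

GMAE computes the probability $q_i$ that $a_i$ wins a vote among response $i$ and a uniform $(G-1)$-subset of the remaining pool. It then sets

$$
A_i=\mathbb E\left[\frac{V_i-\bar V}{\operatorname{sd}(V)}\right],\qquad V_j\sim\operatorname{Bernoulli}(q_j)\ \text{independently for } j\le G,
$$

with $0/0=0$. We average over all contexts, and treat GMAE's batch-level calibration factor as a constant absorbed into $\eta_t$.

Below, $c$ and $C$ denote positive constants that may change between lines.

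## 3 On the Cost of a Single Group Context

Consider the initial policy

$$
p_0(1)=\frac2{k+1},\qquad p_0(b)=\frac1{k+1}\quad(b\ne1). \tag{2}
$$

Answer 1 is rare but has a clear lead. A run *succeeds by step $T$* if $p_t(1)\ge0.9$ for some $t\le T$.

**Theorem 1 (Step Lower Bounds).** *Start from (2) with $k\ge3$. Allow arbitrary learning rates, which may depend on the past.*

*(a) A collision-based rule succeeds by step $T$ with probability at most $2TN^2/k^2$.*

*(b) If $N\le k/4$, a single-context rule succeeds by step $T$ with probability at most $Tk^{-1+o(1)}$. The $o(1)$ term depends only on $k$ and vanishes as $k\to\infty$.*

The proof is in Appendix A. Bound (a) allows the number of steps to fall quadratically with the pool size, and Section 5 attains it. Bound (b) stays at $k^{1-o(1)}$ throughout $N\le k/4$. *Beyond $N\approx\sqrt k$, the bottleneck is the reduction of the pool to one label, however that label is chosen.* Some restriction on $N$ is needed, since one vote over $Ck\log k$ samples already finds answer 1.

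## 4 Rollout Efficiency: From Training Runs to Votes

### 4.1 Core Equivalence

We now fix $k$, $N$ and the rule, let $T\to\infty$, and start near the uniform policy. Logits are centered to sum to zero.

**Main Step I: Signal and Noise of a Rule.** With expectations under the uniform policy, define

$$
\lambda=\frac{\mathbb E\langle g,\mathbf N\rangle}{k-1},\qquad \sigma^2=\frac{\mathbb E\|g\|^2}{k-1},\qquad \mathrm{Eff}=\frac kN\cdot\frac{\lambda^2}{\sigma^2}. \tag{3}
$$

Here $\lambda$ is the rate at which the rule amplifies a small lead, and $\sigma^2$ is the noise it adds. The **efficiency** $\mathrm{Eff}\in[0,1]$ is the squared correlation between the update and the counts. We consider rules with $\lambda>0$.

A rule is *mode-seeking* if $\mathbb E_pg_a>\mathbb E_pg_b$ whenever $a$ is the unique mode of $p$, $b\ne a$ and $p(b)>0$.

**Main Step II: The Equivalent Vote.** For a deterministic schedule $\eta_0,\dots,\eta_{T-1}$, which may depend on $T$, put

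$$
\Pi_t=\prod_{u<t}(1+\lambda\eta_u),\qquad c_t=\frac{\eta_t}{\Pi_{t+1}},\qquad v=\sigma^2\sum_{t<T}c_t^2,\qquad n=\frac kv .
$$

We call the schedules **regular** if

$$
\Big(\sum_t\eta_t\Big)^2\sum_t\eta_t^2\to0,\qquad \frac{\max_tc_t^2}{\sum_tc_t^2}\to0,\qquad \Pi_T^2\,v\to\Gamma\in(0,\infty]. \tag{4}
$$

The first two conditions say that steps are small and none dominates. The third says that training lasts long enough to leave the tie, with $\Gamma$ measuring how far it goes. For example, the constant rate $\log T/(\lambda T)$ is regular.

**Theorem 2 (A Run Is a Vote).** *Take regular schedules and initial logits with $\theta_0/\sqrt v\to x\in\mathbb R^k$. Assume that $\Gamma<\infty$ or that the rule is mode-seeking.*

*(a) The most probable answer under $p_T$ converges in law to $\arg\max_a(x_a+Z_a)$, where $Z\sim\mathcal N(0,I_k)$. So does the plurality winner among $\lfloor n\rfloor$ independent samples from $p_0$. If $\Gamma=\infty$, then also $\max_ap_T(a)\to1$ in probability.*

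*(b) We have $n\le(1+o(1))\,\mathrm{Eff}\cdot NT$. Equality holds for*

$$
\eta_t=\frac1{\lambda\,(T+T_0-1-t)}. \tag{5}
$$

*This schedule is regular, with $\Gamma=\infty$ for $T_0=T^{1/3}$ and with any prescribed finite $\Gamma$ for a suitable $T_0\asymp\sqrt T$.*

*(c) If $\eta_t$ is nonincreasing in $t$, then $n=O(T/\log T)$.*

The proof is in Appendix B. Thus $\mathrm{Eff}$ is the largest fraction of its rollouts that a rule can turn into votes.

**Attached Mechanism: Increasing Learning Rates.** Later steps amplify the noise of earlier ones, so a constant or decaying schedule lets the first few rollouts decide the outcome. Schedule (5) gives every step the same weight $c_t$. It requires knowing $\lambda$.

### 4.2 Instantiating the Equivalence

**Echo: The Optimal Rule.** Order the pool uniformly at random, and take the responses before $i$ as its context. Reward response $i$ if that context contains its answer. Marginalizing over the order gives the reward $r_i=1-1/N_{a_i}$, whose pool mean is $\bar r=1-K/N$. Define

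$$
A_i^\star=\frac{r_i-\bar r}{1-\bar r}=1-\frac{N}{K\,N_{a_i}}. \tag{6}
$$

The resulting update $g^\star$ is the empirical answer distribution minus the uniform distribution on the sampled answers.

**Theorem 3 (Optimal Efficiency).** *Let $N\ge3$ and $k\ge2$.*

*(a) The echo rule is mode-seeking and collision-based. It maximizes $\mathrm{Eff}$ over all rules, and every maximizer has update $cg^\star$ almost surely for a constant $c>0$. The maximum is*

$$
\mathrm{Eff}^\star=1-\frac{N}{k-1}\Big(\mathbb E\frac kK-1\Big)\le\frac{N-1}{k-1}.
$$

*For fixed $k$, it tends to 1 exponentially fast in $N$. If $k\to\infty$ and $N/k\to\mu\in(0,\infty)$, it tends to $1-\mu/(e^\mu-1)$.*

*(b) Every single-context rule satisfies, for an absolute constant $C$,*

$$
\mathrm{Eff}\le C\Big(\frac{\log k}{k}+\frac{\log^2k}{N}\Big).
$$

At $N=k\to\infty$, the echo rule uses about 42% of its rollouts. Every single-context rule uses a fraction $O(\log^2k/k)$.

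**TTRL and GMAE.** Let $M_k=\mathbb E\max_aZ_a$. Let $S_k(\rho)=\Pr(\arg\max Y=\arg\max Y')$, where $Y,Y'$ are jointly Gaussian standard vectors in $\mathbb R^k$ with $\operatorname{Cov}(Y,Y')=\rho I$.

**Theorem 4 (Efficiency of Group Marginalization).** *Fix $k$ and let $N\to\infty$ with $G/N\to\rho\in(0,1)$. The efficiency of GMAE tends to*

$$
E_k(\rho)=\frac{\rho\,M_k^2}{(k-1)\,\big(S_k(\rho)-1/k\big)},
$$

*and that of TTRL tends to $E_k(1)=kM_k^2/(k-1)^2$. The function $E_k$ is strictly decreasing, with $E_k(0+)=1$. Moreover,*

$$
E_2(\rho)=\frac{\rho}{\arcsin\rho},\qquad E_k(\rho)=k^{-2\rho/(1+\rho)+o(1)}\quad(k\to\infty).
$$

Appendix C proves both theorems. Table 1 uses $\rho=1/2$, the default of Wang et al. (2026).

**Table 1: Large-pool efficiency.** The last column takes $k\to\infty$ after $N\to\infty$.

| Rule | $k=2$ | Many answers |
|---|---|---|
| TTRL, voting over the whole pool | $2/\pi\approx0.637$ | $\sim2\log k/k$ |
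| GMAE, $G=N/2$ | $3/\pi\approx0.955$ | $k^{-2/3+o(1)}$ |
| Echo | $1$ | $1$ |

*In this limit, GMAE extracts 50% more votes than TTRL from the same rollouts with two answers, and $k^{1/3+o(1)}$ times as many with $k$ answers.* With many answers it is still polynomially far from optimal.

## 5 Step Complexity from Any Initial Policy

We now remove the near-tie and small-step assumptions. Split the pool into main and auxiliary halves of size $G\ge3$. Let $G_a$ be the main counts and $m$ the largest auxiliary count. The **triple rule** uses

$$
g_a=\frac{h_a}{m},\qquad h_a=G_a\Big(G_a-\frac1G\sum_bG_b^2\Big).
$$

Counting triples of main responses gives

$$
Gh_a=G_a(G_a-1)(G-G_a)-G_a\sum_{b\ne a}G_b(G_b-1). \tag{7}
$$

Hence $h$ is proportional to TTRL's update averaged over all groups of size three. The auxiliary half only calibrates the scale. The rule is collision-based.

**Theorem 5 (Step Upper Bound).** *There are absolute constants $c,C,C_0$ with the following property. Let $\varepsilon,\delta\in(0,1]$, and suppose $p_0(1)\ge(1+\varepsilon)p_0(b)$ for all $b\neq1$. Put $L=C_0\log(kN/(\varepsilon\delta))$. With the constant learning rate $c\varepsilon^2/L^6$, the triple rule succeeds with probability at least $1-\delta$ by step*

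$$
T=C\left[L+\frac{L^8}{\varepsilon^2}\left(\frac1{Np_0(1)}+\frac1{(Np_0(1))^2}\right)\right].
$$

The proof is in Appendix D.

**Overall Comparison.** At $\varepsilon=1$, Theorems 1(a) and 5 determine the worst-case step complexity of collision-based rules as $1+k^2/N^2$, up to factors polylogarithmic in $kN$.

**Controlled Comparison.** On policy (2) with $N=k/4$, the triple rule needs $\operatorname{polylog}k$ steps. Every single-context rule needs $k^{1-o(1)}$ steps with the same pool size.

## 6 Extended Analysis

### 6.1 Why Does Prompt-Level Calibration Hurt?

Wang et al. (2026) find that rescaling each prompt's advantages to the unmarginalized scale performs worse than using one factor per batch. With two answers, such rescaling leaves only the sign of $q_i-q_j$ between responses with different answers. As $N\to\infty$, this is the sign of the pool's vote margin with probability tending to one. The efficiency therefore falls from $\rho/\arcsin\rho$ back to $2/\pi$, and the entire gain is lost.

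### 6.2 Beyond the Softmax Table

Let $\pi_w$ be a policy on finitely many responses, each ending in one of two answers. Assume that every $\log\pi_w(y)$ has bounded continuous first and second derivatives in $w$. Train by

$$
w_{t+1}=w_t+\frac{\eta_t}N\sum_iA_i\nabla\log\pi_{w_t}(y_i).
$$

Write $\ell(w)=\log\big(p_w(1)/p_w(2)\big)$. Suppose that $\ell(w_*)=0$ and $u=\nabla\ell(w_*)\ne0$. Let $\kappa_a$ be the variance of $\langle u,\nabla\log\pi_{w_*}(y)\rangle$ given answer $a$, and set

$$
\omega=\frac{\mathbb E\sum_iA_i^2\kappa_{a_i}}{N^2\|u\|^4\,\mathbb Eg_1^2},\qquad \lambda_w=\frac{\lambda\|u\|^2}2,\qquad \sigma_w^2=\frac{(1+\omega)\|u\|^4\sigma^2}2 .
$$

**Theorem 6 (Smooth Policies, Two Answers).** *Define $v$, regularity and schedule (5) using $(\lambda_w,\sigma_w)$, and put $n=4/v$. Take regular schedules with $\Gamma<\infty$. Assume that $w_0-w_*=O(\sqrt v)$ and that $\ell(w_0)/\sqrt v$ converges.*

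*Then the final leading answer has the same limit law as a vote over $\lfloor n\rfloor$ initial samples. The bound and equality case of Theorem 2(b) hold with $\mathrm{Eff}/(1+\omega)$ in place of $\mathrm{Eff}$. For the three rules of Table 1, $\omega=O(1/N)$.*

Thus, for large pools, the constants $2/\pi$, $3/\pi$ and $1$ do not depend on the parametrization. The proof is in Appendix B.

## 7 Related Work

**Self-Rewarding RL.** He et al. (2026) and Cordero-Encinar and Duncan (2025) describe majority-vote training as sharpening toward the initial mode. Hwang and Hwang (2026) study mean flows of self-consistency training. Closest to Theorem 2, Hwang et al. (2026) predict lock-in under majority-vote rewards from a frozen-kernel stochastic model. Our results compare all agreement-based rules and optimize over them. Du et al. (2026) argue that a majority vote discards reward information. The frequency reward behind the triple rule appears in EMPO (Zhang et al., 2025).

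**Statistical Antecedents.** The numbers $2/\pi$ and $3/\pi$ are the classical Gaussian Pitman efficiencies of the sign and Wilcoxon tests (Hodges and Lehmann, 1956). Bühlmann and Yu (2002) analyze how subsampling smooths hard decisions, and Cheng et al. (2022) quantify the cost of majority-aggregated labels in supervised learning. The quantity $S_k(\rho)$ is the limiting noise stability of plurality, whose asymptotics appear in Khot et al. (2007). Treating noise near an unstable equilibrium as a Gaussian shift of the starting point is standard for diffusions (Bakhtin, 2008). Schedule (5) is a time reversal of the efficient Robbins–Monro schedule (Sacks, 1958).

## 8 Conclusion

Near a tie, a regular self-rewarding run amounts to a vote, and the advantage rule determines what fraction of the rollouts count. Single pseudo-labels waste most rollouts when many answers compete. GMAE recovers some of them, and the echo rule recovers as many as any agreement-based rule can.

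Two gaps remain. Our exact constants require regular schedules, while our lower bounds for arbitrary learning rates use a constant margin. We also do not treat interactions among prompts, which matter in dataset-scale training.

## A Step Lower Bounds

*Proof of Theorem 1.* Take $\theta_0=(\log2,0,\dots,0)$. Centered advantages conserve $\sum_a\theta_a=\log2$, so $\sum_ae^{\theta_a}\ge k$ by the AM–GM inequality. Until the logit of answer 1 first increases, we therefore have $p(1)\le2/k<0.9$. It suffices to bound the probability of this first increase at each step.

(a) An increase requires $N_1\ge2$. This has probability at most $\binom N2(2/k)^2\le2N^2/k^2$.

(b) We may assume that $k$ is large and $T\le k/(40\log k)$, since larger $T$ can be absorbed into the $o(1)$ term. An increase requires $\xi=1$. If $p(1)\le k^{-3}$, this has probability at most $k^{-2}$.

Otherwise $\sum_ae^{\theta_a}\le2k^3$, so every logit is at most $4\log k$. Only past pseudo-labels and answer 1 can have positive logits. By conservation, the negative parts of the logits sum to at most $4T\log k\le k/10$. Hence at least $0.9k-1$ answers $b\ne1$ have $\theta_b\ge-1$, and thus $p(b)\ge p(1)/6$. Call these answers *good*. Every pool omits at least $k/2$ good answers.

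Take a pool with $1\le N_1\le J$ and a good answer $b$ that it omits. Rename answer 1 as $b$. The new pool is at least $6^{-J}$ times as likely as the old one. It receives label $b$ with the same conditional probability with which the old pool receives label 1. The map from (old pool, $b$) to (new pool, $b$) is injective, so

$$
1\ge\frac k2\,6^{-J}\Pr(\xi=1,\ N_1\le J).
$$

Since $Np(1)\le1/2$, we also have $\Pr(N_1>J)\le1/(J+1)!$. Choose the least $J$ with $(J+1)!\ge k$, so that $J=O(\log k/\log\log k)$. Then $\Pr(\xi=1)\le(2\cdot6^J+1)/k=k^{-1+o(1)}$. ∎

## B Equivalence of Runs and Votes

Constants in this appendix may depend on $k$, $N$, the rule and the policy class. Write $s^2=\sum_t\eta_t^2$. By (4), we have $s\to0$, $v\le\sigma^2s^2\to0$ and $\Pi_T\to\infty$. Telescoping gives

$$
\lambda\sum_{u<t}\eta_u\Pi_u=\Pi_t-1,\qquad \lambda\sum_{u<t}c_u=1-\Pi_t^{-1}. \tag{8}
$$

### B.1 The Linear Phase

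**Lemma 7.** *Take regular schedules. Let $X_t$ be a process in a Euclidean space with $X_0/\sqrt v\to x$ and*

$$
X_{t+1}=X_t+\eta_t(\lambda X_t+\chi_t+R_t),
$$

*where the $\chi_t$ are bounded martingale differences with conditional covariances $\Sigma_t$. Suppose that, for some nonnegative $d_t$ and $\zeta=O_P(s)$,*

$$
\|R_t\|\le C(d_t\|X_t\|+\eta_t),\qquad \|\Sigma_t-\sigma^2I\|\le Cd_t,\qquad d_t\le C\Big(\sqrt v+\zeta+\sum_{u<t}\eta_u\|X_u\|\Big).
$$

*Put $W_t=v^{-1/2}\sum_{u<t}c_u\chi_u$. Then $W_T$ converges in law to a standard Gaussian. For any $\epsilon,\beta>0$, there is $r\in(0,\sqrt\Gamma)$ such that the first time $\tau$ with $\Pi_\tau\sqrt v\ge r$ satisfies*

$$
\limsup_{T\to\infty}\Pr\left(\Big\|\frac{X_\tau}{\Pi_\tau\sqrt v}-x-W_T\Big\|>\epsilon\right)\le\beta .
$$

*Proof.* Let $Y_t=X_t/(\Pi_t\sqrt v)$, so that $Y_{t+1}=Y_t+c_t(\chi_t+R_t)/\sqrt v$. Fix a large $B$ and then a small $r$. For large $T$, we have $\tau\le T$ and $\Pi_\tau\sqrt v\le2r$.

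Let $\mathcal E$ be the event that $\max_t\|Y_0+W_t\|\le B/2$ and $\zeta(1+\sum_t\eta_t)\le r$. Doob's inequality and (4) give $\limsup\Pr(\mathcal E^c)\le C/B^2$.

On $\mathcal E$, we show by induction that $\|Y_t\|\le B$ for $t\le\tau$. Suppose this holds up to some $t<\tau$. By (8), $d_u\le C(B\Pi_u\sqrt v+\zeta)$ for $u\le t$. Using (8) again and Cauchy–Schwarz,

$$
\|Y_{t+1}-Y_0-W_{t+1}\|\le CB\sum_{u\le t}\eta_ud_u+\frac C{\sqrt v}\sum_uc_u\eta_u\le CB^2r+Cs. \tag{9}
$$

The right side is below $B/2$ for small $r$ and large $T$, which closes the induction.

The steps after $\tau$ carry negligible weight, because

$$
\sum_{t\ge\tau}c_t^2\le s^2/\Pi_\tau^2\le s^2v/r^2=o(v).
$$

Hence $W_T-W_\tau\to0$ in probability. Together with (9), this proves the last claim.

On $\mathcal E$, we also obtain $\|v^{-1}\sum_tc_t^2\Sigma_t-I\|\le CBr+o(1)$. Since $B$ can be arbitrarily large and $r$ arbitrarily small, this sum of conditional covariances tends to $I$ in probability. The increments of $W$ tend to zero uniformly by (4). These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), which we apply to each linear functional. ∎

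### B.2 Proof of Theorem 2

**Linearization.** Let $F(\theta)=\mathbb E_\theta g$. It is a polynomial in $p$, so its derivatives in $\theta$ are bounded. Symmetry and centering give $F(0)=0$. Differentiating the pool's likelihood gives

$$
DF(0)=\mathbb E\big[g(\mathbf N-\tfrac Nk\mathbf 1)^\top\big].
$$

This matrix and $\operatorname{Cov}_0(g)$ commute with all permutations, so both are scalar on the sum-zero subspace. Taking traces identifies the scalars as $\lambda$ and $\sigma^2$.

Lemma 7 therefore applies on that subspace, with

$$
X_t=\theta_t,\qquad \chi_t=g_t-F(\theta_t),\qquad d_t=\|\theta_t\|,\qquad \zeta=\max_t\Big\|\sum_{u<t}\eta_u\chi_u\Big\|.
$$

Here $\zeta=O_P(s)$ by Doob's inequality, and the bound on $d_t$ follows from $\|F(\theta)\|\le C\|\theta\|$.

**Persistence of the Leader.** Let $a=\arg\max(x+W_T)$. The Gaussian limit has no ties. So for any $\beta>0$, there are constants $r,\alpha>0$ such that, with probability at least $1-\beta$ for large $T$, all gaps $D_b=\theta_a-\theta_b$ with $b\neq a$ are at least $\alpha$ at time $\tau$. Over any later interval, the martingale part changes each gap by at most $4\zeta=o_P(1)$.

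Suppose $\Gamma<\infty$. Then $\Pi_T/\Pi_\tau$ is bounded, and hence so is $\sum_{t\ge\tau}\eta_t$. Symmetry and the Lipschitz property give $|F_a-F_b|\le C|D_b|$. Let $\tilde D_b$ be $D_b$ minus its martingale part since $\tau$. While $\tilde D_b\ge4\zeta$, we have $\tilde D_b(t+1)\ge(1-2C\eta_t)\tilde D_b(t)$. Thus $\tilde D_b$ stays above a positive constant, and $a$ remains the leader.

Suppose instead that $\Gamma=\infty$ and the rule is mode-seeking. While $a$ leads, every gap has nonnegative drift. No gap therefore falls by more than $4\zeta$, and $a$ remains the leader. For any $M>0$, the difference $F_a-F_b$ has a positive minimum on the compact set

$$
\{p:\ p(a)\ge e^{\alpha/2}p(b')\ \text{for all } b'\ne a,\quad p(b)\ge e^{-M}p(a)\}.
$$

Since $\sum_{t\ge\tau}\eta_t\to\infty$, each gap exceeds $M$ at some time and then stays above $M-4\zeta$. Hence $p_T(a)\to1$ in probability.

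**The Vote.** Draw $\lfloor n\rfloor$ samples from $p_0$, subtract $n/k$ from each count, and multiply by $\sqrt{k/n}$. Since $\theta_0\sqrt{n/k}\to x$, the multinomial central limit theorem gives the limit $x+Z-\bar Z\mathbf 1$, where $\bar Z$ is the mean of the coordinates of $Z$. This proves (a).

**The Best Schedule.** Cauchy–Schwarz and (8) give

$$
v\ge\frac{\sigma^2(1-\Pi_T^{-1})^2}{\lambda^2T},
$$

which is the bound in (b). For schedule (5), we have $c_t=1/(\lambda(T+T_0))$ for all $t$, so the inequality is an equality. Moreover,

$$
\Pi_T^2v=\frac{\sigma^2T}{\lambda^2T_0^2},\qquad \sum_t\eta_t=O(\log T),\qquad s^2=O(1/T_0).
$$

These identities verify regularity and the stated values of $\Gamma$.

**Nonincreasing Schedules.** Let $t_1$ be the first time with $\Pi_{t_1}\ge2$, and note that $t_1\to\infty$. Applying Cauchy–Schwarz to the first $t_1$ steps gives $n=O(t_1)$. Concavity of $t\mapsto\log\Pi_t$ gives $\log\Pi_T\le T\log2/(t_1-1)$. By (4), $\log\Pi_T\ge\frac12\log n-O(1)$. Hence $n\log n=O(T)$, which proves (c). ∎

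### B.3 Proof of Theorem 6

Given the answers, the responses are independent, and $\mathbb E[\nabla\log\pi_w(y)\mid a]=\nabla\log p_w(a)$. The conditional mean of the parameter update is therefore $\eta_tg_1\nabla\ell$. Write $\mathbb Eg_1=f(\ell)$, where $f(0)=0$ and $f'(0)=\lambda/2$. For $X_t=\ell(w_t)$, Taylor's theorem gives

$$
X_{t+1}=X_t+\eta_t\big(f(X_t)\|\nabla\ell(w_t)\|^2+\chi_t+O(\eta_t)\big).
$$

By the law of total variance, the variance of $\chi_t$ at $w_*$ is

$$
\|u\|^4\,\mathbb Eg_1^2+N^{-2}\,\mathbb E\sum_iA_i^2\kappa_{a_i}=\sigma_w^2 .
$$

The mean parameter update has norm at most $C\eta_t|X_t|$. Lemma 7 thus applies with $d_t=\|w_t-w_*\|$, and with $\zeta$ the maximal norm of the martingale part of $w_t$.

The argument for $\Gamma<\infty$ in Appendix B.2 preserves the sign of $X_t$ after $\tau$, since the Taylor errors sum to $O(s^2)$. A vote over $\lfloor n\rfloor$ samples has the limit law of the sign of $\ell(w_0)+2Z_1/\sqrt n$, which matches $n=4/v$. Part (b) follows as before from $4\lambda_w^2/\sigma_w^2=N\,\mathrm{Eff}/(1+\omega)$.

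For TTRL and GMAE, $\sum_iA_i^2\le G$, while $\mathbb Eg_1^2$ has a positive limit by Appendix C.2. For the echo rule, $N^{-2}\sum_iA_i^2=g_1^2(1/N_1+1/N_2)$ when both answers occur, and it is zero otherwise. Here $\mathbb Eg_1^2\asymp1/N$, and $\min_aN_a\ge N/4$ except with exponentially small probability. In all three cases $\omega=O(1/N)$. ∎

## C Efficiencies of Self-Rewarding Rules

By (3),

$$
\mathrm{Eff}=\frac{(\mathbb E\langle g,\mathbf N\rangle)^2}{N(1-1/k)\,\mathbb E\|g\|^2}. \tag{10}
$$

### C.1 Proof of Theorem 3

**Optimality.** Every update lies in the space of sum-zero vectors supported on the sampled answers. The orthogonal projection of $\mathbf N$ onto this space is $Ng^\star$. Hence

$$
(\mathbb E\langle g,\mathbf N\rangle)^2=N^2(\mathbb E\langle g,g^\star\rangle)^2\le N^2\,\mathbb E\|g\|^2\,\mathbb E\|g^\star\|^2,
$$

with equality exactly when $g$ is almost surely a constant multiple of $g^\star$.

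We have $N^2\|g^\star\|^2=\sum_aN_a^2-N^2/K$ and $\mathbb E\sum_aN_a^2=N+N(N-1)/k$. Substitution into (10) gives the formula for $\mathrm{Eff}^\star$. Its upper bound follows from

$$
N^2\|g^\star\|^2\le\sum_{a:N_a>0}(N_a-1)^2\le\sum_aN_a(N_a-1).
$$

For fixed $k$, use $\Pr(K<k)\le k(1-1/k)^N$. If $N/k\to\mu$, then $\mathbb EK/k\to1-e^{-\mu}$, and bounded differences give exponential concentration of $K/k$. Since $k/K\le k$, it follows that $\mathbb E[k/K]\to1/(1-e^{-\mu})$.

**Mode-Seeking Property.** The echo rule is collision-based because $K\le N$. Let $o$ be the count vector of $N-1$ independent samples from $p$. Put $\phi_a(o)=(o_a+1)K(o+e_a)$, where $K(\cdot)$ counts nonzero entries. Then

$$
\mathbb E_pg_a^\star=p(a)\big(1-N\,\mathbb E[1/\phi_a(o)]\big).
$$

If $o_a>o_b$, then $\phi_a(o)\ge\phi_b(o)$. This is immediate when $o_b\ge1$, and follows from $2K(o)\ge K(o)+1$ when $o_b=0$. The inequality is strict at $o=(N-1)e_a$.

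Suppose $p(a)>p(b)>0$. Pair each $o$ having $o_a>o_b$ with the vector obtained by swapping these two entries, which is no more likely. This shows that $\mathbb E_pg^\star_a/p(a)>\mathbb E_pg^\star_b/p(b)$. These ratios have $p$-weighted mean zero, so the ratio of a unique mode $a$ is positive. It follows that $\mathbb E_pg^\star_a>\mathbb E_pg^\star_b$.

**Single-Context Rules.** A nonzero update has the form $g=z(e_\xi-\nu)$, where $z>0$ and $\nu$ is a probability vector on the other answers. Thus $\|g\|\ge z$, and

$$
|\langle g,\mathbf N\rangle|\le2\|g\|\max_a|N_a-N/k| .
$$

Bernstein's inequality and a union bound give $\mathbb E\max_a|N_a-N/k|^2\le C\big((N/k)\log k+\log^2k\big)$. Cauchy–Schwarz and (10) now prove (b). ∎

### C.2 Proof of Theorem 4

**The Limiting Update.** The standardized counts $U=\sqrt{k/N}\,(\mathbf N-\frac Nk\mathbf 1)$ converge in law to $Z-\bar Z\mathbf 1$. Let $Z'$ be an independent copy of $Z$. By the multivariate hypergeometric central limit theorem, the reward probability of a main response with answer $a$ is $Q_a(U)+o_P(1)$, where

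$$
Q_a(z)=\Pr\big(\arg\max(\sqrt\rho\,z+\sqrt{1-\rho}\,Z')=a\big).
$$

Main-group frequencies tend to $1/k$, and $\sum_aQ_a=1$. By the law of large numbers, $\bar V\to1/k$ and $\operatorname{sd}(V)\to\sqrt{k-1}/k$.

The quantity $G^{-1}\sum_{i\le G:\,a_i=a}(V_i-\bar V)/\operatorname{sd}(V)$ has absolute value at most 1 by Cauchy–Schwarz. Taking its expectation over $V$ therefore gives

$$
\frac NG\,g=\frac{Q(U)-\mathbf 1/k}{\sqrt{k-1}}+o_P(1).
$$

For TTRL, the same formula holds with $Q(U)=e_{\arg\max U}$, which is the case $\rho=1$. Since $g$ is bounded and $U$ is bounded in $L^2$, the moments in (10) converge.

Let $Y=\sqrt\rho Z+\sqrt{1-\rho}Z'$. Then $\mathbb E[Z\mid Y]=\sqrt\rho\,Y$, so $\mathbb E\langle Q(Z),Z\rangle=\sqrt\rho M_k$. Two conditionally independent copies of $Y$ given $Z$ have correlation $\rho$, so $\mathbb E\|Q(Z)-\mathbf 1/k\|^2=S_k(\rho)-1/k$. This proves the formula for $E_k$.

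**Dependence on $\rho$.** Let $w_j\ge0$ be the squared norm of the degree-$j$ Hermite component of $e_{\arg\max Z}$. Mehler's formula gives $S_k(\rho)-1/k=\sum_{j\ge1}\rho^jw_j$, and symmetry gives $w_1=M_k^2/(k-1)$. Therefore

$$
E_k(\rho)=\frac{w_1}{\sum_{j\ge1}\rho^{j-1}w_j}.
$$

This tends to 1 as $\rho\to0$. It is strictly decreasing because $e_{\arg\max Z}$ is not affine. For $k=2$, use $M_2^2=1/\pi$ and Sheppard's formula $S_2(\rho)=\frac12+\frac1\pi\arcsin\rho$.

**Dependence on $k$.** Choose $t$ with $\Pr(Z_1>t)=1/(4k)$, so that $t^2\sim M_k^2\sim2\log k$. For any $\epsilon\in(0,1)$,

$$
\frac k2\Pr(Y_1,Y_1'>t)\le S_k(\rho)\le k\Pr\big(Y_1,Y_1'>(1-\epsilon)t\big)+2\Pr\big(\max_aY_a\le(1-\epsilon)t\big).
$$

The last probability is at most $\exp(-k^\epsilon)$ for large $k$. The bivariate Gaussian tail is $\Pr(Y_1,Y_1'>t)=\exp\big(-(1+o(1))t^2/(1+\rho)\big)$. Letting $\epsilon\to0$ gives $S_k(\rho)=k^{-(1-\rho)/(1+\rho)+o(1)}$, and hence the stated exponent. ∎

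## D Step Upper Bound

*Proof of Theorem 5.* Write $p_a$ for the current probabilities, and put

$$
D_b=\theta_1-\theta_b,\qquad \gamma=\sum_ap_a^2,\qquad \mu=Gp_1,\qquad \mu_0=Gp_0(1).
$$

The learning rate is $\eta=c_1\varepsilon^2/L^6$, with $c_1$ small. We first analyze one step under the conditions

$$
p_1\le0.9,\qquad \mu\ge\mu_0/2,\qquad D_b\ge d/2\ \text{ for all } b\ne1, \tag{11}
$$

where $d\in[\varepsilon/2,1]$.

**Drift.** Equation (7) gives $\mathbb Eh_a=(G-1)(G-2)p_a(p_a-\gamma)$ and $\mathbb E|h_a|\le2\mu^2$. By (11), we have $p_1-p_b\ge dp_1/3$ and

$$
p_1-\gamma=\sum_ap_a(p_1-p_a)\ge dp_1/30 .
$$

Considering the cases $p_b\ge p_1/2$ and $p_b<p_1/2$ separately yields

$$
\mathbb E(h_1-h_b)=(G-1)(G-2)(p_1-p_b)(p_1+p_b-\gamma)\ge cd\mu^2 .
$$

**Concentration.** By Bernstein's and Hoeffding's inequalities, the following hold except with probability $Cke^{-L}$:

- every count in either half is within $C(\sqrt{\mu L}+L)$ of its mean;
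- $|\sum_aG_ap_a-G\gamma|\le\sqrt{\mu L}$.

On this event, $G^{-1}\sum_aG_a^2$ is within $C(\sqrt{\mu L}+L)$ of $G\gamma$. Consequently,

$$
|h_a-\mathbb Eh_a|\le B:=CL^2(1+\mu)^{3/2}\ \text{ for all } a,\qquad \frac{1+\mu}{CL}\le m\le C(\mu+L). \tag{12}
$$

Let $H_b$ be $h_1-h_b$ clipped to within $2B$ of its mean, and let $\tilde m$ be $m$ clipped to the interval in (12). These variables are independent, and $\eta H_b/\tilde m$ is the true increment of $D_b$ whenever (12) holds.

Clipping changes the mean by at most $CG^2ke^{-L}$. Since $\mu\ge G/k$, we still have $\mathbb EH_b\ge cd\mu^2$ when $C_0$ is large. Moreover,

$$
\operatorname{Var}H_b\le CL^4\mu^2(1+\mu).
$$

For $\mu\ge1$, this follows from $\operatorname{Var}H_b\le4B^2$. For $\mu<1$, it follows from $\operatorname{Var}H_b\le2B\cdot2\,\mathbb E|h_1-h_b|\le16B\mu^2$.

**Exponential Moment.** Put $z=2L/d$ and $\alpha=z\eta/\tilde m$, so that $\alpha\le Cc_1d/(L^4(1+\mu))$. We claim that

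$$
\mathbb E[e^{-\alpha H_b}\mid\tilde m]\le e^{-\alpha\,\mathbb EH_b/2}.
$$

If $B\le\mathbb EH_b/8$, then $H_b\ge\mathbb EH_b/2$ always, and the claim follows. Otherwise $d\sqrt{1+\mu}\le CL^2$, so $4\alpha B\le1$ for small $c_1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then bounds the left side by $\exp(-\alpha\mathbb EH_b+\alpha^2\operatorname{Var}H_b)$. Finally, $\alpha\operatorname{Var}H_b\le Cc_1d\mu^2\le\mathbb EH_b/2$, which proves the claim.

Using (12) and $\mu\ge\mu_0/2$, we obtain

$$
\mathbb E\exp(-z\eta H_b/\tilde m)\le e^{-zd\nu},\qquad \nu=\frac{c\eta\mu_0^2}{\mu_0+L}. \tag{13}
$$

**Stages.** Divide training into stages of $\lceil2/\nu\rceil$ steps. Suppose a stage begins with every gap at least its original value and at least $\Delta\ge\varepsilon/2$. This holds initially with $\Delta=\varepsilon/2$. Set $d=\min(\Delta,1)$, and count time from the start of the stage.

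Stop the stage if the run succeeds, if (12) fails, or if some gap falls more than $d/2$ below its value at the start of the stage. Before stopping, (11) holds. In particular, $p_1=(1+\sum_{b\ne1}e^{-D_b})^{-1}\ge e^{-1/2}p_0(1)$.

Apply the maximal inequality for nonnegative supermartingales to the clipped increments, using (13). Except with probability $ke^{-L}$, or if (12) fails,

$$
D_b(t)\ge D_b(0)+d\nu t-d/2
$$

holds for all $b\ne1$, up to and including the stopping time. This rules out the third kind of stop. Hence either the run succeeds, or every gap grows by at least $d$ during the stage.

After $O(L)$ stages, all gaps exceed $\log(9k)$, so $p_1\ge0.9$. The number of steps is $O(L(1+1/\nu))$, which is the stated bound. The total failure probability is at most $CTke^{-L}$. Since $T\le CL^8k^2/\varepsilon^2$, this is at most $\delta$ for large $C_0$. ∎
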